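\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\ii}{\mathrm i}

\title{\textbf{Minimax estimation of the complexity of a dense network\\ from fewer observations than variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge proportion of a Gaussian graphical model summarizes how complex the network is. We determine how well it can be estimated when the number $k$ of variables exceeds the sample size $n$ and the graph is arbitrary. We assume only that the eigenvalues of the precision matrix lie in $[1,M]$. An estimator is penalized for overcounting and for omitting edges of strength at least $\kappa$. Let $k/n\to\gamma>1$ and $\kappa=k^{-1/2}(\log k)^{-a}$. The minimax error is $(\log k)^{-(h-2a)/(1-h)+o(1)}$ for $0<a\le h/2$, and it is bounded away from zero for $a>h/2$. Here $h=h(\gamma,M)\in(0,1)$ is an explicit ratio of elliptic integrals. The same rate holds for estimating the whole graph in cut norm, although no single edge of this strength is detectable. We also show that $k/(\log k)^{o(1)}$ observations are necessary and sufficient for consistency at every strength of order $k^{-1/2}$.
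\end{abstract}

\section{Introduction}

Molecular and financial studies often record more variables than observations. Such data may say little about any particular interaction. They may still reveal how many interactions there are and how these are spread over the network.

Let $\mathbf X\sim N(\mathbf 0,\Sigma)$ take values in $\mathbb R^k$, and write $\Omega=\Sigma^{-1}=(\omega_{ij})$. The Gaussian graphical model (GGM) of $\mathbf X$ joins $i$ and $j$ when $\omega_{ij}\ne0$, that is, when $X_i$ and $X_j$ are dependent given the other coordinates. We measure its complexity by the proportion $\pi_1$ of the $N=k(k-1)/2$ pairs that are edges.

With $n<k$ observations, most methods for GGMs require a sparse graph. This applies to graph selection \cite{MB,FHT}, to inference on single entries \cite{Liu,Ren}, and to tests of combinatorial properties \cite{NLL}. Das and Dickhaus \cite{DD} proposed to estimate $\pi_1$ directly. They apply the Schweder--Spj{\o}tvoll estimator \cite{SS,Storey} to the edge-wise p-values of Liu \cite{Liu} and prove that the result is asymptotically conservative. Their theory inherits rate conditions on preliminary regressions, which are verified in \cite{Liu} for graphs whose degrees are of smaller order than $\sqrt n$. For $k>n$ such graphs have $\pi_1\to0$, so the constant estimator $0$ is consistent too. Yet their data example suggests $\pi_1\approx1/4$, and their simulations include $\pi_1=0.2$ with $n=200$ and $k=1000$. This raises the question of whether a non-vanishing edge proportion can be estimated at all when $k>n$, and how strong the edges must be.

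The analogous question for independent normal means is well understood. Conservative bounds are given in \cite{MR}, Fourier deconvolution estimators in \cite{Jin}, and minimax results in \cite{CJ,CV}. In particular, means can be counted even if they lie below the noise level by almost a factor $\sqrt{\log N}$ \cite{CV}. These methods start from a nearly unbiased Gaussian statistic for each hypothesis, which the methods above do not supply for a dense precision matrix with $k>n$. Edge density has also been estimated for binary chains interacting on an Erd\H{o}s--R\'enyi graph \cite{CLO}, where the random graph model is part of the assumptions.

The closest work on dense Gaussian models concerns smooth functionals. Kong and Valiant \cite{KV} estimate a residual variance from $o(k)$ observations by approximating $\Sigma^{-1}$ with a polynomial in $\Sigma$. Hong, Li and Pan \cite{HLP} consistently estimate quadratic forms in $\Omega$ when $k/n$ converges. Lin et al.\ \cite{Lin} test one partial correlation under structural conditions other than sparsity. Lu \cite{Lu} finds the minimax exponent for one linear functional of a dense regression vector. It depends on the aspect ratio and the condition number, as does our exponent $h$, and we expect the two to be related. Fan et al.\ \cite{Fan} obtain the sample complexity $k^{1-o(1)}$ for estimating the prior of random regression coefficients. None of these results concerns the zero pattern of an arbitrary precision matrix.

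In this article we answer the question above. For $k/n\to\gamma>1$ we find the weakest edges that can be counted and the minimax rate, both with their exact logarithmic exponents. We also find the smallest sufficient sample size. The same limits apply to the estimation of the entire graph in cut norm, and hence the estimator also recovers degrees, cuts and subgraph densities.

The estimator combines the polynomial approximation of \cite{KV} with the deconvolution of \cite{Jin}. The lower bound uses moment matching in the manner of \cite{LNS,CL,WY}. Its main new ingredient is a prior that hides the edges behind a dense nuisance structure. Under this prior, the conditional law of the data is exactly Gaussian, and the edges enter it multiplied by a rational function that we are free to design.

Section 2 defines the loss and the estimator. Section 3 states the results, and Section 4 discusses their limitations. The proofs are in the appendix.

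\section{Description of the problem}

The rows of the $n\times k$ matrix $X$ are independent $N(\mathbf 0,\Sigma)$ vectors. An unknown mean would cost one observation. Put $S=X^\top X/n$ and $\gamma_k=k/n$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and all limits are taken as $k\to\infty$ with $n=n(k)$. For a fixed $M>1$, let $\mathcal G(M)$ be the set of precision matrices with
\begin{equation}\tag{C1}\label{C1}
I\preceq\Omega\preceq MI .
\end{equation}
Other known eigenvalue bounds reduce to these by rescaling. Nothing is assumed about the graph.

Arbitrarily weak edges cannot be told from absent ones, so we fix a resolution $\kappa>0$. For $i\ne j$ let $A^0_{ij}=\mathbf 1\{\omega_{ij}\ne0\}$ and $A^\kappa_{ij}=\mathbf 1\{|\omega_{ij}|\ge\kappa\}$. Their averages over all pairs are $\pi_1$ and $\pi_1(\kappa)$. The loss of an estimator $\hat\pi_1$ is
\[
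\mathsf L_\kappa=\operatorname{dist}\bigl(\hat\pi_1,\,[\pi_1(\kappa),\pi_1]\bigr).
\]
A small loss means that $\hat\pi_1$ is conservative, as in \cite{DD}, and that it also accounts for all edges of strength at least $\kappa$. If no edge is weaker than $\kappa$, then $\mathsf L_\kappa=|\hat\pi_1-\pi_1|$.

For a symmetric estimator $\hat A$ of the adjacency matrix we use the cut norm and the corresponding loss,
\[
\|B\|_\square=\frac1{2N}\max_{I_1,I_2\subset\{1,\dots,k\}}\Bigl|\sum_{i\in I_1,\,j\in I_2,\,i\ne j}B_{ij}\Bigr|,
\qquad
\mathsf L^\square_\kappa=\min_{A^\kappa\le A\le A^0}\|\hat A-A\|_\square ,
\]
where the inequalities are entrywise. Let $\cR(\kappa)$ and $\cR^\square(\kappa)$ be the minimax expected losses over $\mathcal G(M)$. Both are nonincreasing in $n$. Averaging the entries of $\hat A$ shows that $\cR\le\cR^\square\le1$.

Since $\|\Omega\|_F^2\le kM^2$, we have $\pi_1(\kappa)\le M^2/\{(k-1)\kappa^2\}$. A typical edge of a dense graph therefore has strength $O(k^{-1/2})$, and this is the scale of interest.

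The estimator depends on an integer $b\ge1$, a radius $R>\sqrt{\gamma_k}\ge1$, and a real polynomial $p(t)=\sum_{s=0}^rp_st^s$ that approximates $1/t$ on $J=[1/M,1]$. Put
\[
\|p\|_R=\max_{|\zeta-1|\le R}|p(\zeta)|,\qquad
\bar v=\frac{2\|p\|_R^2}{(R-1)^2(1-\gamma_k/R^2)},\qquad
t_*=\frac{8b}{\kappa\sqrt n}.
\]
\begin{enumerate}[label=(\Roman*)]
\item Estimate $\Sigma^s$ and $m_s=n^{-1}\tr\Sigma^s$, for $s\le2r$, by the recursion
\begin{equation}\label{rec}
\hat U_0=I,\qquad \hat m_s=n^{-1}\tr\hat U_s,\qquad
\hat U_{s+1}=S\hat U_s-\sum_{l=1}^s\hat m_l\hat U_{s+1-l}.
\end{equation}
This inverts the Marchenko--Pastur equation coefficient by coefficient, as do the contour integrals in \cite{HLP}. Estimate $P=p(\Sigma)$ by $\hat P=\sum_sp_s\hat U_s$.

\item With the power series $B=\sum_{s,t\ge0}u^sw^t\Sigma^{s+t+1}$, define
\begin{equation}\label{var}
\mathcal K_{ij}(u,w)=\frac{uw\,(B_{ii}B_{jj}+B_{ij}^2)}{1-uw\,n^{-1}\tr(\Sigma B)},\qquad
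v_{ij}=\sum_{s,t=0}^rp_sp_t\,[u^sw^t]\,\mathcal K_{ij},
\end{equation}
where $[u^sw^t]$ extracts a coefficient. The number $v_{ij}$ will be the asymptotic variance of $\sqrt n\hat P_{ij}$. It is a polynomial in the $m_s$ and the entries of $\Sigma^s$, $s\le2r$. Substituting $\hat m_s$ and $\hat U_s$ gives $\hat v_{ij}$.

\item Let $T$ be $4/\kappa$ times a sum of $2b$ independent uniform variables on $[-1,1]$, so that $|T|\le t_*\sqrt n$. With $\E_T$ denoting integration over $T$ only, set
\[
\hat A_{ij}=1-\E_T\Bigl[\cos(T\hat P_{ij})\exp\Bigl\{\frac{T^2\min(\hat v_{ij},\bar v)}{2n}\Bigr\}\Bigr],
\qquad \hat\pi_1=\frac1N\sum_{i<j}\hat A_{ij}.
\]
\end{enumerate}
The computation involves only matrix products, power series arithmetic and one-dimensional integrals. The tuning parameters will be chosen so that
\begin{equation}\tag{C2}\label{C2}
1\le\gamma_k\le\log k,\quad r=O(\log\log k),\quad \|p\|_R+t_*\le(\log k)^{O(1)},\quad t_*^2\bar v=o(\log k).
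\end{equation}

\section{Theoretical results}

For $\gamma>1$ let $x_\pm=(\sqrt\gamma\pm1)^2$ be the edges of the Marchenko--Pastur law, and let $\lambda_*=\gamma/(M-1)-1/M>0$. Define
\begin{equation}\label{h}
h(\gamma,M)=\int_{-\lambda_*}^{0}\frac{dx}{\sqrt{(x+\lambda_*)(x_--x)(x_+-x)}}\Bigg/\int_{-\lambda_*}^{x_-}\frac{dx}{\sqrt{(x+\lambda_*)(x_--x)(x_+-x)}} .
\end{equation}
Then $0<h<1$. Moreover, $h\to1$ as $\gamma\downarrow1$, and $h\to0$ as $M\to\infty$.

\begin{theorem}\label{th1}
Let $k/n\to\gamma\in(1,\infty)$, $h=h(\gamma,M)$ and $\kappa=k^{-1/2}(\log k)^{-a}$ with $a>0$.
\begin{enumerate}[label=(\roman*)]
\item If $a\le h/2$, then both $\cR(\kappa)$ and $\cR^\square(\kappa)$ are equal to
\[
(\log k)^{-\frac{h-2a}{1-h}+o(1)} .
\]
For $a<h/2$ this rate is attained by the estimator of Section 2.
\item If $a>h/2$, then $\liminf\cR(\kappa)>0$.
\end{enumerate}
\end{theorem}

Thus the resolution limit is $k^{-1/2}(\log k)^{-h/2+o(1)}$. The next theorem shows how far the sample size can fall below the dimension.

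\begin{theorem}\label{th2}
For any sequence $n=n(k)$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\cR(\tau/\sqrt k)\to0$ for every $\tau>0$.
\item $\cR^\square(\tau/\sqrt k)\to0$ for every $\tau>0$.
\item $n(\log k)^\iota/k\to\infty$ for every $\iota>0$.
\end{enumerate}
\end{theorem}

For instance, $k/(\log\log k)^{100}$ observations suffice and $k/(\log k)^{1/100}$ do not. This requirement is stricter than the $k^{1-o(1)}$ found for the problems in \cite{KV,Fan}.

\begin{corollary}\label{cor}
Assume the setting of Theorem \ref{th1} with $a<h/2$, or assume (c) with $\kappa=\tau/\sqrt k$. Suppose that $\Omega\in\mathcal G(M)$ and $\pi_1-\pi_1(\kappa)\to0$. Then there is a symmetric estimator $\check A$ with entries in $[0,1]$ such that $\E\|\check A-A^0\|_\square\to0$. It yields consistent estimators of $\pi_1$ and of the density of every fixed subgraph. It also gives the degrees with average error $o_P(k)$, and the edge counts between all pairs of vertex sets with maximal error $o_P(k^2)$.
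\end{corollary}

\noindent\textbf{Example (Arbitrary graph with random signs):}
Take any graph, give its edges independent random signs, and let $B$ be the signed adjacency matrix. Let $k=2n$, $\kappa=k^{-1/2}(\log k)^{-a}$ with $a>0$, and $\Omega=\frac32I+\kappa B$. Since $\|B\|=O_P(\sqrt k)$, this matrix lies in $\mathcal G(2)$ with probability tending to one.

Removing one edge changes the law of the sample by $O(n\kappa^2)=o(1)$ in Kullback--Leibler divergence. Hence any p-values that are asymptotically uniform under the null, uniformly over $\mathcal G(2)$, are asymptotically uniform on the edges as well. The Schweder--Spj{\o}tvoll estimate of $\pi_1$ at a fixed tuning parameter then has mean tending to zero, whatever the graph. In contrast, $h(2,2)\approx0.78$, so Corollary \ref{cor} recovers the graph in cut norm for every $a\le0.38$.

\medskip
\noindent\textbf{Remarks}
\begin{enumerate}[label=(\arabic*)]
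\item If $k/n\to\gamma\in(0,1]$, the risks decay faster than every power of $\log k$ for $a<1/2$, and they stay bounded away from zero for $a>1/2$. This is the critical exponent of the normal means problem. Theorem \ref{th1} shows that the analogy with normal means ends exactly at $k/n=1$.
\item Fix $D>h/(1-h)$. Theorem \ref{th1} also holds for the ordinary losses $|\hat\pi_1-\pi_1|$ and $\|\hat A-A^0\|_\square$ over the matrices in $\mathcal G(M)$ with $\pi_1-\pi_1(\kappa)\le(\log k)^{-D}$.
\end{enumerate}
Both remarks are proved at the end of the appendix.

\section{Concluding Remarks}

The complexity of a well-conditioned GGM can be estimated without sparsity, with $k>n$, and from edges too weak to be detected one at a time. At the level of logarithmic exponents, estimating the graph in cut norm costs no more than estimating the single number $\pi_1$.

Three limitations remain. First, the upper bounds cover the class in which no edge at all is weaker than $\kappa$, but the lower bounds are not proved for that smaller class. Our least favourable models may contain weak edges, in a proportion below every power of $1/\log k$. Second, the estimator uses $\kappa$ and the eigenvalue bounds, and these bounds are stronger than the bounds on diagonal entries assumed in \cite{DD}. Third, the factors $(\log k)^{o(1)}$ are not identified. The results are asymptotic, and we make no claim about performance at moderate sample sizes.

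\section{Appendix}

The constants $c,C>0$ may change from line to line. We use the following standard facts; see \cite{DS,Ver} for the first two and \cite[Corollary 3.12]{BvH} for the third.
\begin{enumerate}[label=(F\arabic*)]
\item An $L$-Lipschitz real function $F$ of a Gaussian vector with covariance $\preceq I$ satisfies $\operatorname{Var}F\le L^2$ and $\Pr(|F-\E F|>t)\le2e^{-t^2/(2L^2)}$.
\item With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times k$ standard Gaussian matrix, $n\le k$, lie within $\sqrt n+t$ of $\sqrt k$. A matrix with $m$ independent $N(0,\Gamma)$ columns has expected norm at most $\sqrt{\tr\Gamma}+\sqrt{m\|\Gamma\|}$.
\item Let $W$ be a symmetric $\ell\times\ell$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $w_*$. Then $\Pr\{\|W\|\ge3\max_s(\sum_t\E W_{st}^2)^{1/2}+x\}\le\ell e^{-cx^2/w_*^2}$.
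\end{enumerate}

\subsection*{Two approximation lemmas}

Both lemmas use classical conformal mapping methods of approximation theory \cite{Walsh}. Let $E=[x',x'']\subset(0,\infty)$ and $F=[-\lambda'',-\lambda']$, where $0<\lambda'<\lambda''\le\infty$. Put
\[
\psi(z)=\int_{-\lambda'}^z\frac{dx}{\sqrt{(1+x/\lambda'')(x+\lambda')(x'-x)(x''-x)}},\qquad h(E,F)=\frac{\psi(0)}{\psi(x')} .
\]
The ratio $h(E,F)$ is continuous in the four endpoints, including at $\lambda''=\infty$. It equals $h(\gamma,M)$ for $E=[x_-,x_+]$ and $F=[-\infty,-\lambda_*]$.

By the Schwarz--Christoffel formula, $\psi$ maps the upper half-plane onto a rectangle whose vertical sides are the images of $F$ and $E$. Let $H$ be its height. By reflection, $\Phi=\exp(-\pi\psi/H)$ maps the complement of $E\cup F$ in the Riemann sphere conformally onto an annulus $\{\sigma<|w|<1\}$. It commutes with complex conjugation, and
\begin{equation}\label{Phi}
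|\Phi|\to1\text{ at }F,\qquad|\Phi|\to\sigma\text{ at }E,\qquad\Phi(0)=\sigma^{h(E,F)} .
\end{equation}

\begin{lemma}\label{poly}
Let $0<h'<h(\gamma,M)$. There are $R>\sqrt\gamma$ and $C$ such that, for every $\delta\in(0,1/2)$, some real polynomial $p$ of degree at most $C\log(1/\delta)$ satisfies
\[
\max_{t\in J}|p(t)-1/t|\le\delta,\qquad\|p\|_R\le C\delta^{-(1-h')/h'} .
\]
\end{lemma}

\begin{proof}
Choose $\gamma_1>\gamma$ with $h_1=h(\gamma_1,M)>h'$, and fix $\sqrt\gamma<R<R_1<\sqrt{\gamma_1}$. Let $E,F$ be the intervals belonging to $(\gamma_1,M)$. The Joukowski map $\zeta\mapsto1+\gamma_1-(1-\zeta)-\gamma_1/(1-\zeta)$ sends the disc $|\zeta-1|<\sqrt{\gamma_1}$ conformally onto the complement of $E$. It sends $J$ onto $F$ and fixes $0$. Its composition $\Psi$ with $\Phi$ is holomorphic on the disc minus $J$. By \eqref{Phi}, $|\Psi|>\sigma$, $\Psi(0)=\sigma^{h_1}$, and $|\Psi|\to1$ at $J$.

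For an integer $m\ge1$ put
\[
g(\zeta)=\frac1\zeta\Bigl(\frac{\Psi(0)}{\Psi(\zeta)}\Bigr)^m,\qquad
f(t)=-\frac1{2\pi\ii}\oint_{|\zeta-1|=R_1}\frac{g(\zeta)}{\zeta-t}\,d\zeta .
\]
Fix a contour around $J$, not enclosing $0$, on which $|\Psi|\ge\sigma^{h_1-h'}$. For $t\in J$, move the circle onto this contour. The pole at $0$ contributes $1/t$, so $|f(t)-1/t|\le C\sigma^{h'm}$.

The $j$th Taylor coefficient of $f$ at $1$ is real and at most $C\sigma^{(h'-1)m}R_1^{-j}$ in modulus. Let $p$ be the Taylor polynomial of degree $C'm$. Since $R_1>R>1$, for large $C'$ we get $|p(t)-1/t|\le C\sigma^{h'm}$ on $J$ and $\|p\|_R\le C\sigma^{(h'-1)m}$. Take the least $m$ for which the first bound is at most $\delta$.
\end{proof}

\begin{lemma}\label{rat}
Let $F$ be bounded and $h''>h(E,F)$. There is $C$ such that, for all small $\epsilon>0$, some real rational function
\begin{equation}\label{d}
d(x)=d_0+\sum_{q=1}^rd_q\frac{x}{x+\lambda_q}
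\end{equation}
with $r\le C\log(1/\epsilon)$ and $-\lambda_q\in F$ satisfies
\[
\sum_{q=0}^r|d_q|\le C,\qquad\max_E|d|\le C\epsilon,\qquad d_0\ge\epsilon^{h''}/C .
\]
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1)$ with $h(E,F)/\theta<h''$, and let $m$ be the least integer with $\sigma^{\theta m}\le\epsilon$. Cauchy's formula gives $\Phi^m=f+e$, where $f$ is holomorphic off $F$ and $e$ is the Cauchy integral of $\Phi^m$ around $E$. Shrinking that contour to $E$ gives $|e(z)|\le C\sigma^m/\operatorname{dist}(z,E)$. Hence $|f|\le C\epsilon$ on the curve $|\Phi|=\sigma^\theta$. By the maximum principle, this bound holds on the side of the curve containing $E$. On the other side $|f|\le C$. Also $f(0)\ge\sigma^{mh(E,F)}-C\sigma^m\ge\epsilon^{h''}/C$.

The function $f$ is bounded and is real on $\mathbb R\setminus F$. Thus $f(z)=f(\infty)+\int_{\lambda'}^{\lambda''}\phi(\lambda)(z+\lambda)^{-1}d\lambda$ with a real $\phi$, $|\phi|\le C$. Equivalently,
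\[
f(z)=f(0)+\int\frac z{z+\lambda}\,\nu(d\lambda),\qquad\nu(d\lambda)=-\lambda^{-1}\phi(\lambda)\,d\lambda .
\]
By Carath\'eodory's theorem, some signed measure on $[\lambda',\lambda'']$ with at most $r$ atoms has the same moments of orders $0,\dots,r-2$ as $\nu$ and no larger total variation. For $x\in E$, the expansion of $x/(x+\lambda)$ in powers of $\lambda''-\lambda$ is geometric, with ratio at most $\lambda''/(x'+\lambda'')<1$. Replacing $\nu$ by the atomic measure therefore changes $f$ on $E$ by at most $Ce^{-cr}$. Take $r$ to be a large multiple of $\log(1/\epsilon)$.
\end{proof}

\subsection*{Lemmas for the upper bounds}

Assume \eqref{C1} and \eqref{C2}. We write $O^*(x)$ for a quantity bounded by $k^{o(1)}x$, uniformly in $\Omega$ and in all indices. For a function $F$ holomorphic near $0$, let
\[
\cL_uF=\sum_{s=0}^rp_s[u^s]F=\frac1{2\pi\ii}\oint p(1/u)F(u)\,\frac{du}u .
\]
With $G_u=(I-u\Sigma)^{-1}$ we have $P=\cL_uG_u$, $B=G_u\Sigma G_w$ and $v_{ij}=\cL_u\cL_w\mathcal K_{ij}$.

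\begin{lemma}\label{vbound}
For all $i\neq j$, $|v_{ij}|\le\bar v$.
\end{lemma}

\begin{proof}
Put $u=1/\zeta$, $w=1/\xi$ and $D=\Sigma(\zeta-\Sigma)^{-1}(\xi-\Sigma)^{-1}$. Then, over large circles,
\[
v_{ij}=\frac1{(2\pi\ii)^2}\oint\!\!\oint p(\zeta)p(\xi)\frac{D_{ii}D_{jj}+D_{ij}^2}{1-n^{-1}\tr(\Sigma D)}\,d\zeta\,d\xi .
\]
If $|\zeta-1|\ge R$ and $0<t\le1$, then $|\zeta-t|\ge R-1+t\ge\max(Rt,R-1)$. Hence, whenever $|\zeta-1|,|\xi-1|\ge R$, we have $\|D\|\le1/\{R(R-1)\}$ and $|n^{-1}\tr(\Sigma D)|\le\gamma_k/R^2<1$. Move both contours to the circle of radius $R$ about $1$ and bound the integrand there.
\end{proof}

From now on we replace $X$ by its Frobenius projection onto the convex set $\{\|X\|\le3\sqrt k\}$. The projection is $1$-Lipschitz. By (F2), it is locally the identity outside an event of probability at most $2e^{-k/2}$. Since $\hat A_{ij}=O^*(1)$ for every sample, the effect on the risk is negligible. Now $\|S\|\le9\gamma_k$.

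Define $U_s$ by \eqref{rec} with the true $m_l$ in place of $\hat m_l$, and let $\tilde P=\sum_sp_sU_s$. For a fixed degree, the next lemma is close to the central limit theorems for bilinear forms in \cite{BMP}. We need a growing degree and a polynomial error, and we use the integration by parts method of \cite{LP}.

\begin{lemma}\label{clt}
The map $X\mapsto\tilde P$ is $O^*(n^{-1/2})$-Lipschitz in Frobenius norm. For $s\le2r$,
\[
\|(U_s-\Sigma^s)_{ij}\|_{L^2}=O^*(n^{-1/2}),\qquad\|n^{-1}\tr U_s-m_s\|_{L^2}=O^*(n^{-1}).
\]
For $i\ne j$, $Z=\sqrt n(\tilde P-P)_{ij}$ and $|t|\le t_*$,
\[
e^{t^2v_{ij}/2}\,\E e^{\ii tZ}=1+O^*(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
For $|u|\le u_0=1/(100\gamma_k)$ put
\[
\mu_u=n^{-1}\tr(G_u-I),\quad y_u=\frac u{1+\mu_u},\quad H_u=(I-y_uS)^{-1},\quad\tilde\mu_u=n^{-1}\tr(H_u-I).
\]
Then $|\mu_u|\le1/99$ and $\|G_u\|,\|H_u\|\le2$. Comparing coefficients in $(1+\mu_u)(H_u-I)=uSH_u$ shows that $H_u=\sum_su^sU_s$. Hence $\tilde P=\cL_uH_u$. We have $\sum_s|p_s|\le2^{r+1}\|p\|_R$ and $(2/u_0)^{2r}=O^*(1)$. So applying $\cL$, or extracting a coefficient of order at most $2r$, on a circle of radius $u_0$ or $u_0/2$ costs a factor $O^*(1)$.

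The derivative of $H_u$ with respect to $X$ in the direction $\Delta$ is
\begin{equation}\label{der}
\partial_\Delta H_u=n^{-1}y_uH_u(\Delta^\top X+X^\top\Delta)H_u .
\end{equation}
Thus $H_u$ is $Cn^{-1/2}$-Lipschitz, which proves the first claim. By (F1),
\begin{equation}\label{poin}
\operatorname{Var}\tr(DH_u)\le C\|D\|_F^2/n\qquad\text{for every deterministic matrix }D .
\end{equation}

Let $\Psi$ be a function of $X$ with $|\Psi|\le1$ and Lipschitz constant at most $k$. Let $\beta,\xi$ be bounded deterministic complex vectors, and let $x_l^\top$ be the rows of $X$. In $\beta^\top SH_u\xi=n^{-1}\sum_l(\beta^\top x_l)(x_l^\top H_u\xi)$, integrate the factor $\beta^\top x_l$ by parts. Using \eqref{der} and $y_uSH_u=H_u-I$, we obtain
\[
\E[\beta^\top SH_u\xi\,\Psi]=\E[(1+\tilde\mu_u)\beta^\top\Sigma H_u\xi\,\Psi]
+\frac{y_u}n\E[\beta^\top\Sigma H_uSH_u\xi\,\Psi]+\frac1n\E\,\partial_\Delta\Psi+O(e^{-ck}).
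\]
Here $\Delta=XH_u\xi\beta^\top\Sigma$, and $\partial_\Delta$ is extended complex-linearly. The last term accounts for the projection. The second term on the right is $O(1/n)$. Multiply by $y_u$, take $\beta=G_u\alpha$ for a bounded vector $\alpha$, and use $y_u(1+\mu_u)=u$. This gives
\begin{equation}\label{loop}
\E[\alpha^\top(H_u-G_u)\xi\,\Psi]=y_u\E[(\tilde\mu_u-\mu_u)\,\alpha^\top G_u\Sigma H_u\xi\,\Psi]+\frac{y_u}n\E\,\partial_\Delta\Psi+O(n^{-1}).
\end{equation}

First take $\Psi=1$ and $\alpha=\xi=e_i$, sum over $i$, and divide by $n$. Since $|y_un^{-1}\tr(G_u\Sigma H_u)|\le1/2$,
\[
|\E(\tilde\mu_u-\mu_u)|\le\tfrac12\E|\tilde\mu_u-\mu_u|+C\gamma_k/n .
\]
By \eqref{poin}, $\operatorname{Var}\tilde\mu_u\le C\gamma_k/n^2$. This yields the first of the bounds
\begin{equation}\label{L2}
\|\tilde\mu_u-\mu_u\|_{L^2}=O^*(n^{-1}),\qquad\|\alpha^\top(H_u-G_u)\xi\|_{L^2}=O^*(n^{-1/2}),
\end{equation}
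and the second then follows from \eqref{loop} and \eqref{poin}. Extracting coefficients proves the second claim.

Now take $\Psi=e^{\ii tZ}$, $\alpha=e_i$, $\xi=e_j$ and $|u|=u_0$. Represent $\tilde P$ in $\Psi$ as $\cL_wH_w$ over $|w|=u_0/2$. Applying $\sqrt n\,\cL_u$ to \eqref{loop} and using \eqref{der} gives
\[
\E[Z\Psi]=\ii t\,\E[\Psi\,\cL_u\cL_w\Theta]+O^*(n^{-1/2}),
\]
where
\[
\Theta=y_uy_w\bigl\{(H_w\Sigma G_u)_{ii}(H_uSH_w)_{jj}+(G_u\Sigma H_w)_{ij}(H_wSH_u)_{ij}\bigr\}.
\]
The resolvent identity gives $y_uy_wH_uSH_w=(H_u-H_w)/(y_w^{-1}-y_u^{-1})$, and the denominator is bounded away from zero on our circles. By \eqref{L2}, we may then replace $H$ by $G$ in each factor, with an error $O^*(n^{-1/2})$ in $L^2$. Moreover,
\[
G_u-G_w=(u-w)B,\qquad y_w^{-1}-y_u^{-1}=(u-w)\{(uw)^{-1}-n^{-1}\tr(\Sigma B)\}.
\]
So the replacement turns $\Theta$ into $\mathcal K_{ij}(u,w)$. Consequently $\varphi(t)=\E e^{\ii tZ}$ satisfies $\varphi'(t)=-tv_{ij}\varphi(t)+O^*(n^{-1/2})$ for $|t|\le t_*$. Multiply by $e^{t^2v_{ij}/2}$, which is $O^*(1)$ by Lemma \ref{vbound} and \eqref{C2}, and integrate.
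\end{proof}

\begin{lemma}\label{plug}
$\E\|\hat P-\tilde P\|=O^*(n^{-1})$ and $\E|\hat v_{ij}-v_{ij}|=O^*(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\Lambda=(\log k)^2$, so that $\Lambda\ge(9+2r)\gamma_k$ for large $k$. Induction in \eqref{rec} gives $\|\hat U_s\|,\|U_s\|\le\Lambda^{2s-1}$ for $1\le s\le2r$. Put $\varepsilon=\max_{s\le2r}|n^{-1}\tr U_s-m_s|$ and $\varepsilon_s=\max_{l\le s}\|\hat U_l-U_l\|$. For $l\le s$ we have $|\hat m_l-m_l|\le\gamma_k\varepsilon_s+\varepsilon$. Subtracting the two recursions gives $\varepsilon_{s+1}\le\Lambda^{Cr}(\varepsilon_s+\varepsilon)$, and $\varepsilon_1=0$. Hence $\varepsilon_{2r}\le\Lambda^{Cr^2}\varepsilon$. The first claim follows from Lemma \ref{clt}, because $\Lambda^{Cr^2}=\exp\{O((\log\log k)^3)\}=O^*(1)$.

The polynomial in \eqref{var} has degree at most $r+1$. Setting all its variables equal to one in $\mathcal K_{ij}$ shows that its coefficients have absolute sum at most $C^r(\sum_s|p_s|)^2$. Its arguments and their estimates are bounded by $\Lambda^{4r}$, so on that range it is $O^*(1)$-Lipschitz. It has $O(r)$ arguments, each estimated with mean error $O^*(n^{-1/2})$.
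\end{proof}

\begin{proposition}\label{upper}
If \eqref{C2} holds and $\max_{t\in J}|p(t)-1/t|\le\delta$, then the estimator $\hat A$ satisfies
\[
\sup_{\mathcal G(M)}\E\,\mathsf L^\square_\kappa\le4^{-b}+\frac{6b\delta^2}{(k-1)\kappa^2}+k^{-1/2+o(1)} .
\]
\end{proposition}

\begin{proof}
Define $\tilde A$ like $\hat A$, with $\tilde P$ and $v_{ij}$ in place of $\hat P$ and $\hat v_{ij}$. By Lemmas \ref{vbound} and \ref{plug}, $\E|\hat A_{ij}-\tilde A_{ij}|=O^*(k^{-1/2})$. By Lemma \ref{clt},
\[
\E\tilde A_{ij}=1-f(P_{ij})+O^*(k^{-1/2}),\qquad f(x)=\E_T\cos(Tx)=\Bigl(\frac{\sin(4x/\kappa)}{4x/\kappa}\Bigr)^{2b}.
\]
The entry $\tilde A_{ij}$ is an $O^*(\sqrt n)$-Lipschitz function of $\tilde P_{ij}$. Therefore each of the $4^k$ normalized sums in the definition of $\|\tilde A\|_\square$ is an $O^*(k^{-1})$-Lipschitz function of $X$. By (F1) and a union bound, $\E\|\tilde A-\E\tilde A\|_\square=O^*(k^{-1/2})$.

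Finally, $0\le f\le1$, $1-f(x)\le16bx^2/(3\kappa^2)$, and $f(x)\le4^{-b}$ for $|x|\ge\kappa/2$. Considering the cases $\omega_{ij}=0$, $0<|\omega_{ij}|<\kappa$ and $|\omega_{ij}|\ge\kappa$ separately gives
\[
\operatorname{dist}\bigl(1-f(P_{ij}),[A^\kappa_{ij},A^0_{ij}]\bigr)\le4^{-b}+6b(P_{ij}-\omega_{ij})^2/\kappa^2 .
\]
Now use $\|P-\Omega\|_F^2\le k\delta^2$ and the fact that the cut norm is at most the average absolute off-diagonal entry.
\end{proof}

\subsection*{Lemmas for the lower bounds}

The notation in this part is independent of the preceding one.

\begin{lemma}\label{mom}
For every odd $m\ge3$ there are symmetric probability measures $\nu_0,\nu_1$ on $\{0\}\cup\{1\le|x|\le m\}$ whose first $m$ moments agree. They satisfy $\nu_0(\{0\})\ge c$, $\nu_1(\{0\})=0$ and $\int x^2d\nu_i\le C$, with absolute constants.
\end{lemma}

\begin{proof}
The function $\chi(x)=\sin\{m\arcsin(x/m)\}(x^2-1)(x^2-9/4)$ is an odd polynomial of degree $m+4$. Its zeros are $\pm1$, $\pm3/2$ and $x_j=m\sin(j\pi/m)$ for $|j|<m/2$. They are simple, because $|x_j|\ge2|j|$. By Lagrange interpolation, the symmetric signed measure with mass $1/\chi'(x)$ at each zero annihilates all polynomials of degree at most $m+2$.

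Its mass at $0$ is $4/9$. Its masses at $\pm1$ and $\pm3/2$ are bounded, since there $m\arcsin(|x|/m)\in[1,3\pi/4]$. Its mass at $x_j\ne0$ is at most $Cx_j^{-4}$ in modulus, since the sine factor has derivative at least $1$ in modulus there. Thus its total variation measure has bounded mass and bounded second moment. Let $\nu_0$ and $\nu_1$ be its normalized positive and negative parts.
\end{proof}

Fix $M'\in(1,M)$ and $\eta\in(0,1/10]$, and assume $n=O(k)$. Let $g$ be an even integer and $\rho\in(0,1]$, with $g+1/\rho\le(\log k)^{O(1)}$. Let $d$ be a function of the form \eqref{d} with
\[
1\le r\le g,\qquad\lambda_q>0,\qquad d_0>0,\qquad\sum_{q=0}^r|d_q|\le\eta^2 .
\]
Put $\ell=\lfloor\eta k/g\rfloor$. Split the variables into a first block, made of $\ell$ groups of size $g$, and a second block of size $k_2=k-g\ell$. Let $Q$ be the $g\ell\times\ell$ matrix whose columns are the group indicators divided by $\sqrt g$. Two priors, indexed by $i=0,1$, are built from three independent random matrices.

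\begin{enumerate}[label=(\Roman*)]
\item \emph{The edges to be counted.} Let $m$ be the least odd integer above $3\log k$, and let $w_0=c_1/\sqrt{\rho k}$. The matrix $W$ is symmetric, $\ell\times\ell$, with zero diagonal. Its upper entries are independent. Each is zero with probability $1-\rho$, and otherwise is $w_0$ times a draw from $\nu_i$. For a small absolute constant $c_1$, (F3) gives
\begin{equation}\label{Wnorm}
\Pr(\|W\|>1/4)=o(k^{-2}).
\end{equation}
This remains true if $i$ varies between entries or some entries are deleted. If $\|W\|>1/2$, we replace $W$ by $0$.

\item \emph{The structure that hides them.} The matrix $V=(V_1,\dots,V_r)$ has $k_2\times\ell$ blocks $V_q$, and its density is proportional to
\begin{equation}\label{prior}
\det(I+VV^\top)^{-n/2}\exp\Bigl(-\frac n2\sum_q\lambda_q\|V_q\|_F^2\Bigr).
\end{equation}

\item \emph{A background that makes the other edges strong.} The symmetric $k\times k$ matrix $\Xi$ vanishes on the diagonal and on the block $\Xi_{11}$. Its other entries are $\pm\eta/\sqrt k$. The signs are fair and independent, except that rows $2j-1$ and $2j$ of $\Xi_{12}$ are opposite. Thus $Q^\top\Xi_{12}=0$. By (F3), $\Pr(\|\Xi\|\le8\eta)\to1$.
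\end{enumerate}

Given these matrices, put
\[
D=-W(I+d_0W)^{-1},\qquad C_0=I+d_0D=(I+d_0W)^{-1},\qquad C_q=|d_q|I+d_qD\quad(1\le q\le r).
\]
Since $\|D\|\le1$, each $C_q$ is positive semidefinite. Let $\beta=\sum_{q=1}^rV_qC_q^{1/2}$. One observation $(z_1,z_2)$ is generated by
\[
z_2\sim N\bigl(0,(I+VV^\top)^{-1}\bigr),\qquad y\mid z_2\sim N(\beta^\top z_2,C_0),\qquad z_1=Qy+(I-QQ^\top)\xi ,
\]
where $\xi$ is an independent standard Gaussian vector. Its precision matrix is $I+\Delta$, with
\[
\Delta_{11}=d_0QWQ^\top,\qquad\Delta_{12}=-QC_0^{-1}\beta^\top,\qquad\Delta_{22}=VV^\top+\beta C_0^{-1}\beta^\top .
\]
If $\|\Xi\|\le8\eta$, let
\[
L=\begin{pmatrix}I&\Xi_{12}\\0&L_2\end{pmatrix},\qquad L_2=(I+\Xi_{22}-\Xi_{21}\Xi_{12})^{1/2},
\]
so that $L^\top L=I+\Xi$. Otherwise let $L=I$. The statistician receives $n$ independent copies of $s_0^{-1/2}L^{-1}(z_1^\top,z_2^\top)^\top$, for a constant $s_0\ge1$ chosen below.

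Let $\mathcal E=\{\|V\|^2\le M'-1,\ \|\Xi\|\le8\eta\}$. Because $Q^\top\Xi_{12}=0$, the precision matrix of the data on $\mathcal E$ is
\begin{equation}\label{Om}
\Omega=s_0L^\top(I+\Delta)L=s_0\left\{I+\Xi+\begin{pmatrix}\Delta_{11}&\Delta_{12}L_2\\L_2\Delta_{21}&L_2\Delta_{22}L_2\end{pmatrix}\right\}.
\end{equation}
On $\mathcal E$ we have $\|\beta\|\le\|V\|\,\|\sum_{q\ge1}C_q\|^{1/2}\le\sqrt{2M}\eta$. Hence the spectrum of $L^\top(I+\Delta)L$ lies in $[1-C\eta,M'+C\eta]$, with $C=C(M)$. There is thus $\eta_0(M,M')>0$ such that, for $\eta\le\eta_0$ and $s_0=(1-C\eta)^{-1}$, we have $\Omega\in\mathcal G(M)$ on $\mathcal E$. Assume $\eta\le\eta_0$ from now on.

Let $Z$ and $Y$ be the matrices whose rows are the $n$ copies of $z_2$ and $y$, and put $K=ZZ^\top/n$. The law of $(V,Z)$ depends neither on $W$ nor on the $d_q$. The next lemma is the key to the lower bounds. It shows that $W$ enters $\Omega$ through the value of $d$ at zero, but enters the law of the data through the values of $d$ on the spectrum of $K$.

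\begin{lemma}\label{exact}
Given $Z$, the columns of $V$ are independent, and those of $V_q$ have the law $N(0,(Z^\top Z+n\lambda_qI)^{-1})$. Let $K$ have eigenvalues $x_1,\dots,x_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Given $(Z,W)$, the vectors $Y^\top u_l$ are independent, and
\[
Y^\top u_l\sim N\bigl(0,\ c(x_l)I+d(x_l)D\bigr),\qquad c(x)=1+\sum_{q=1}^r|d_q|\frac x{x+\lambda_q}\in[1,2].
\]
\end{lemma}

\begin{proof}
The determinant in \eqref{prior} cancels the normalizing constant of the likelihood of $Z$. So the joint density of $(V,Z)$ is proportional to
\[
\exp\Bigl\{-\tfrac12\|Z\|_F^2-\tfrac12\sum_q\tr\bigl(V_q^\top(Z^\top Z+n\lambda_qI)V_q\bigr)\Bigr\},
\]
which proves the first claim. It follows that, given $Z$, the columns of $ZV_q$ are independent $N(0,K(K+\lambda_qI)^{-1})$ vectors. Now $Y=\sum_qZV_qC_q^{1/2}+GC_0^{1/2}$, with $G$ an independent standard Gaussian matrix. Hence the $Y^\top u_l$ are independent centred Gaussian vectors with covariance $C_0+\sum_qx_l(x_l+\lambda_q)^{-1}C_q$.
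\end{proof}

Let $\lambda=\min_q\lambda_q$ and $\Gamma=(Z^\top Z+n\lambda I)^{-1}$. The conditional covariances of the columns of $V$ are all $\preceq\Gamma$. Jensen's inequality, (F2) and (F1) therefore give
\begin{equation}\label{Vnorm}
\|V\|\le\sqrt{\tr\Gamma}+\sqrt{\ell r/(n\lambda)}+O_P\bigl((n\lambda)^{-1/2}\bigr).
\end{equation}
We shall choose $d$ and a sequence $\epsilon>0$ so that
\begin{equation}\tag{C3}\label{C3}
\epsilon^2\log k=o(\rho),\qquad\Pr\Bigl(\|V\|^2\le M'-1,\ \max_l|d(x_l)|\le\epsilon\Bigr)\to1 .
\end{equation}

\begin{lemma}\label{tv}
Under \eqref{C3}, the total variation distance between the laws of the data under the two priors tends to zero.
\end{lemma}

\begin{proof}
The data are a function of $(Z,Y)$ and of independent variables whose law does not depend on the prior. It suffices to compare the laws of $Y$ given a value of $Z$ with $\max_l|d(x_l)|\le\epsilon$. We switch the laws of the entries of $W$ one at a time. Consider the entry $(s,t)$ and condition on all others. Let $W^\circ$ be the matrix with this entry deleted. By \eqref{Wnorm} we may assume $\|W^\circ\|\le1/4$, at a total cost of $o(1)$.

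For complex $|w|\le1/4$, put $W(w)=W^\circ+w(e_se_t^\top+e_te_s^\top)$ and define $D(w)$ accordingly. Then $\|D(w)\|\le1$, and the resolvent identity gives $\|D(w)-D(0)\|_F\le C|w|$. Write
\[
\{c(x_l)I+d(x_l)D(w)\}^{-1}=\Lambda_1+\ii\Lambda_2
\]
with real symmetric $\Lambda_1,\Lambda_2$. For large $k$ we have $\Lambda_1\succeq I/4$ and $\|\Lambda_2\|_F\le C\epsilon|w|$. The Gaussian density with this complex precision matrix is holomorphic in $w$, and its $L^1$ norm is
\[
\bigl|\det(I+\ii\Lambda_1^{-1/2}\Lambda_2\Lambda_1^{-1/2})\bigr|^{1/2}\le\exp(C\epsilon^2|w|^2).
\]
By Lemma \ref{exact}, the conditional density $f_w$ of $Y$ thus extends holomorphically in $w$, with $\|f_w\|_{L^1}\le\exp(Cn\epsilon^2|w|^2)$.

Apply Cauchy's estimate on the circle $|w|=e^2w_0m=o(1)$. For $|w|\le w_0m$, the $L^1$ distance between $f_w$ and its Taylor polynomial of degree $m$ is at most
\[
\exp(-2m+Cn\epsilon^2w_0^2m^2)\le e^{-m}\le k^{-3},
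\]
because $n\epsilon^2w_0^2m=O(\epsilon^2\log k/\rho)\to0$. By Lemma \ref{mom}, the Taylor polynomial has the same mean under both laws of $W_{st}$. Summing over fewer than $k^2$ entries completes the proof.
\end{proof}

Call a pair of variables \emph{outer} if it is not contained in the first block. Let $N\phi$ be the number of outer pairs with $|\omega_{ij}|<\eta/(2\sqrt k)$.

\begin{lemma}\label{weak}
For each integer $j\ge1$ we have $\E[\phi\mathbf 1_{\mathcal E}]\le C_j(r/g)^j$, where $C_j$ depends only on $j$, $M$ and $\eta$.
\end{lemma}

\begin{proof}
By \eqref{Om} and Markov's inequality, it suffices to show the following. On $\mathcal E$, the entries of $\Delta_{12}L_2$ and the off-diagonal entries of $L_2\Delta_{22}L_2$ have $L^{2j}$ norm $O(\sqrt{r/(gk)})$.

Condition on $(W,\Xi)$. Both \eqref{prior} and $\mathcal E$ are invariant under $V\mapsto OV$ for orthogonal $O$. Recall that the projection of a uniform unit vector in $\mathbb R^{k_2}$ onto a subspace of dimension $s$ has length $O(\sqrt{s/k})$ in $L^{2j}$. The rows of $\Delta_{12}$ have rotation invariant laws and length at most $C/\sqrt g$. The columns of $L_2$ have length between $1/2$ and $1$. This gives the claim for $\Delta_{12}L_2$.

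Let $\mathbf b,\mathbf b'$ be distinct columns of $L_2$, and write $\mathbf b'=\alpha\mathbf b+\mathbf b^\perp$ with $\mathbf b^\perp\perp\mathbf b$. The matrix $\Delta_{22}$ has bounded norm, rank at most $\ell r$, and a law invariant under orthogonal conjugation. So $\|\Delta_{22}\mathbf b\|$ is $O(\sqrt{r/g})$ in $L^{2j}$. The component of $\Delta_{22}\mathbf b$ orthogonal to $\mathbf b$ is invariant in law under rotations fixing $\mathbf b$. Hence $\mathbf b^\top\Delta_{22}\mathbf b^\perp$ is $O(\sqrt{r/(gk)})$ in $L^{2j}$. Finally, $\alpha\|\mathbf b\|^2$ is an off-diagonal entry of $\Xi_{22}-\Xi_{21}\Xi_{12}$. By Khintchine's inequality it is $O(k^{-1/2})$ in $L^{2j}$ with respect to $\Xi$. The remaining term $\alpha\,\mathbf b^\top\Delta_{22}\mathbf b$ therefore obeys the same bound.
\end{proof}

\begin{proposition}\label{lower}
There is $c=c(\eta)>0$ with the following property. If \eqref{C3} holds and $\kappa\sqrt k\le c\min\{1,d_0/(g\sqrt\rho)\}$, then for every fixed $j\ge1$ and all large $k$,
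\[
\cR(\kappa)\ge c\rho-C_j(r/g)^j .
\]
\end{proposition}

\begin{proof}
Let $N\vartheta$ be the number of outer pairs plus $g^2\#\{s<t:W_{st}\ne0\}$. By \eqref{Om}, every edge inside the first block has strength at least $d_0w_0/g\ge\kappa$. Also $\eta/(2\sqrt k)\ge\kappa$. So on $\mathcal E$,
\[
\vartheta-\phi\le\pi_1(\kappa)\le\pi_1\le\vartheta,\qquad\text{and hence}\qquad\mathsf L_\kappa\ge|\hat\pi_1-\vartheta|-\phi
\]
for any estimator $\hat\pi_1$. Under prior $i$, Chebyshev's inequality and \eqref{Wnorm} give $\vartheta=\vartheta_i+o_P(\rho)$ for a deterministic $\vartheta_i$. The gap is
\[
\varsigma=\vartheta_1-\vartheta_0=\rho\,\nu_0(\{0\})\,g^2\binom\ell2\Big/N\ge c'\eta^2\rho .
\]
By Lemma \ref{tv}, under at least one of the priors the event $|\hat\pi_1-\vartheta_i|\ge\varsigma/2$ has probability at least $1/2-o(1)$. Since $\Pr(\mathcal E)\to1$, under that prior $\E[\mathsf L_\kappa\mathbf 1_{\mathcal E}]\ge\varsigma/10-\E[\phi\mathbf 1_{\mathcal E}]$ for large $k$. The left side is at most the maximal risk over $\mathcal G(M)$. Apply Lemma \ref{weak}.
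\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Upper bound.} For $a=h/2$ use $\cR^\square\le1$. For $a<h/2$, fix $h'\in(2a,h)$ and a small $\iota>0$. Take $p$ and $R$ from Lemma \ref{poly}, with
\[
\delta^2=(\log k)^{-(1-2a-\iota)h'/(1-h')},\qquad b=\lceil(\log\log k)^2\rceil .
\]
Then $\bar v=O((\log k)^{1-2a-\iota})$ and $t_*^2=O(b^2(\log k)^{2a})$, so \eqref{C2} holds. By Proposition \ref{upper}, the risk is at most $\delta^2(\log k)^{2a+o(1)}$. As $h'\uparrow h$ and $\iota\downarrow0$, the exponent of $\log k$ tends to $-(h-2a)/(1-h)$. A diagonal choice of $(h',\iota)$ gives a single sequence of estimators.

\emph{Lower bound.} Fix $h''\in(h,1)$. By continuity, choose $E=[x',x'']$ and a bounded $F=[-\lambda'',-\lambda']$ such that
\[
0<x'<x_-,\qquad x''>x_+,\qquad\lambda'>\lambda_*,\qquad h(E,F)<h''.
\]
For $\tilde\gamma>1$ let $\theta(\tilde\gamma,\lambda)$ be the positive solution of $\tilde\gamma/\theta-1/(1+\theta)=\lambda$. It is increasing in $\tilde\gamma$ and strictly decreasing in $\lambda$, and $\theta(\gamma,\lambda_*)=M-1$. Choose $M'$ with $1+\theta(\gamma,\lambda')<M'<M$. Then choose $\eta\le\eta_0$ so small that $\tilde\gamma=(1-\eta)\gamma>1$ and $(\sqrt{\tilde\gamma}\pm1)^2\in(x',x'')$.

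For fixed $\alpha\ge0$ and $\iota>0$, set
\[
\rho=(\log k)^{-\alpha},\qquad g=2\lceil(\log k)^\iota\rceil,\qquad\epsilon=\rho^{1/2}(\log k)^{-1/2-\iota}.
\]
Take $d$ from Lemma \ref{rat}, multiplied by a small constant, so that $\sum_q|d_q|\le\eta^2$, $|d|\le\epsilon$ on $E$, and $d_0\ge c\epsilon^{h''}$. Here $r=O(\log\log k)$, so $\ell r=o(k)$. Also $k_2/n\to\tilde\gamma$.

We check \eqref{C3}. Write $Z=G(I+VV^\top)^{-1/2}$, with $G$ standard Gaussian and independent of $V$. If $\Pi$ is the projection onto the range of $V$, then $G(I-\Pi)G^\top\preceq nK\preceq GG^\top$. By (F2), the spectrum of $K$ lies in $E$ with probability tending to one. Further, $Z-G$ has rank $o(k)$. The rank inequality and the Marchenko--Pastur law \cite{BS} give
\[
\tr(Z^\top Z+n\lambda'I)^{-1}\to\theta(\tilde\gamma,\lambda')<M'-1\qquad\text{in probability}.
\]
Together with \eqref{Vnorm}, this proves \eqref{C3}.

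We have $d_0/(g\sqrt\rho)\ge c(\log k)^{\alpha(1-h'')/2-h''/2-2\iota}$ and $\kappa\sqrt k\to0$. Proposition \ref{lower} therefore applies whenever
\begin{equation}\label{alpha}
\alpha(1-h'')>h''-2a+4\iota .
\end{equation}
Taking $j>\alpha/\iota$ gives $\cR(\kappa)\ge c(\log k)^{-\alpha}$ for large $k$. If $a\le h/2$, then \eqref{alpha} can be arranged for every $\alpha>(h-2a)/(1-h)$, by taking $h''$ close to $h$ and $\iota$ small. If $a>h/2$, it can be arranged with $\alpha=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Clearly (b) implies (a). Assume (c), and discard observations if necessary so that $n\le k$. Then $\gamma_k=(\log k)^{o(1)}$. Fix $b$, $\delta$ and a polynomial $p$ within $\delta$ of $1/t$ on $J$, and put $R=2\sqrt{\gamma_k}$. Then $t_*^2\bar v=O(\gamma_k^{r+1})$, so \eqref{C2} holds. Proposition \ref{upper} gives $\limsup\cR^\square(\tau/\sqrt k)\le4^{-b}+6b\delta^2/\tau^2$. Letting $\delta\to0$ and then $b\to\infty$ proves (b).

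Suppose that (c) fails. For some $\iota>0$ we then have $n\le k/(\log k)^\iota$ along a subsequence. By monotonicity we may assume $n=\lfloor k/(\log k)^\iota\rfloor$. Put $M'=(1+M)/2$, $\eta=\eta_0$ and $\rho=1$. Fix an integer $r>1/\iota$. Then fix an even $g\ge r$ with $C_1r/g\le c/2$, where $c$ and $C_1$ are the constants of Proposition \ref{lower}. Let $\lambda_q=q\lambda_0\gamma_k$ with $\lambda_0=9/(M'-1)$. By \eqref{Vnorm}, $\|V\|\le2/\sqrt{\lambda_0}+o_P(1)$. Hence $\|V\|^2\le M'-1$ with probability tending to one.

Next we locate the spectrum of $K$. The function $f(V)=k^{-1}\tr(I+VV^\top)^{-1}$ takes values in $[1/2,1]$ and is $k^{-1/2}$-Lipschitz. Let $\bar x$ be its mean under the Gaussian law obtained by omitting the determinant from \eqref{prior}. By Jensen's inequality and $\log\det(I+VV^\top)\le\|V\|_F^2$, the density of the prior with respect to this Gaussian law is at most $\exp\{nk/(2\lambda_0)\}$. Thus (F1) gives
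\[
\Pr\{|f(V)-\bar x|>t\}\le2\exp\{nk/(2\lambda_0)-\lambda_0k^2t^2/2\},
\]
which tends to zero for $t=C\gamma_k^{-1/2}$ with $C$ large.

Given $V$ and a unit vector $u\in\mathbb R^n$, the variable $nu^\top Ku$ is a sum of at most $k$ independent $\chi^2_1$ variables with weights in $[0,1]$. Its mean is $kf(V)$. Bernstein's inequality and a $1/4$-net of size $9^n$ give $\|nK-kf(V)I\|\le C\sqrt{nk}$ with probability tending to one. Consequently, with probability tending to one, $|x_l/\gamma_k-\bar x|\le C\gamma_k^{-1/2}$ for all $l$.

Now take
\[
d(x)=d_0\prod_{q=1}^r\frac{1-x/(\gamma_k\bar x)}{1+x/\lambda_q}.
\]
As a function of $x/\gamma_k$, it has fixed distinct poles. So it is of the form \eqref{d} with $\sum_q|d_q|\le C(r,\lambda_0)d_0$. Choose a constant $d_0>0$ that makes this sum at most $\eta^2$. Then \eqref{C3} holds with $\epsilon=C\gamma_k^{-r/2}$, because $r\iota>1$. Proposition \ref{lower} gives $\cR(\tau/\sqrt k)\ge c/2$ along the subsequence, for the constant $\tau=cd_0/g$. Hence (a) fails.
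\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By the two theorems there is an estimator $\hat A$ with $\E\mathsf L^\square_\kappa\to0$. Moreover,
\begin{equation}\label{ord}
\|\hat A-A^0\|_\square\le\mathsf L^\square_\kappa+\pi_1-\pi_1(\kappa).
\end{equation}
Let $\check A$ be nearest to $\hat A$ in cut norm among symmetric matrices with zero diagonal and entries in $[0,1]$. Then $\|\check A-A^0\|_\square\le2\|\hat A-A^0\|_\square$. The claims on $\pi_1$ and on edge counts follow from the definition of the norm. For the degrees, sum separately over the rows with positive and with negative error. For subgraphs use the counting lemma \cite[Lemma 10.23]{Lov}: the homomorphism densities of a graph with $e$ edges in $\check A$ and in $A^0$ differ by at most $e\|\check A-A^0\|_\square$.
\end{proof}

\begin{proof}[Proof of the Remarks]
(1) For the upper bound, discard observations so that $k/n\to\gamma'>1$, apply Theorem \ref{th1}, and let $\gamma'\downarrow1$. For the lower bound take $r=1$, $d_1=0$, $\rho=1$, $d_0=\epsilon=(\log k)^{-1/2-\iota}$ and $g=2\lceil(\log k)^\iota\rceil$. By \eqref{Vnorm}, \eqref{C3} holds if $\lambda_1$ is a large constant. Proposition \ref{lower} then applies whenever $a>1/2+2\iota$.

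(2) The upper bound follows from \eqref{ord}. For the priors used in Theorem \ref{th1}, we have $\pi_1-\pi_1(\kappa)\le\phi$ on $\mathcal E$. Lemma \ref{weak} with $j$ large shows that $\mathcal E\cap\{\phi\le(\log k)^{-D}\}$ has probability tending to one. This event can replace $\mathcal E$ in the proof of Proposition \ref{lower}, and the ordinary losses dominate $\mathsf L_\kappa$.
\end{proof}

\end{document}
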